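# Solving the half-integral relaxation for precedence-constrained scheduling in subcubic time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chudak and Hochbaum gave a half-integral relaxation for minimizing the total weighted completion time of $n$ precedence-constrained jobs on one machine. They solved it by a minimum cut in a network that can have $\Theta(n^3)$ arcs. We show that the relaxation can be solved in less time than it takes to write this network down. For an arbitrary partial order and polynomially bounded integer data, a randomized algorithm finds an exact half-integral optimum in expected time $O(n^{2.97})$. The same solution is optimal for the linear ordering relaxation of Potts. The algorithm uses fast matrix multiplication. As evidence that this is hard to avoid, we show that detecting a triangle in an $n$-vertex graph reduces to solving the relaxation for $O(n)$ jobs.

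*Keywords:* Scheduling; Precedence constraints; Linear programming; Minimum cut; Matrix multiplication

## 1. Introduction

A single machine must process jobs $1,\dots,n$ without preemption. Job $j$ takes $p_j\ge0$ time units and carries a weight $w_j>0$. The sequence has to respect a partial order $\prec$. Its cost is $\sum_j w_jC_j$, where $C_j$ is the time at which job $j$ ends. Finding a cheapest sequence, the problem $1|\mathrm{prec}|\sum w_jC_j$, is NP-hard [14].

Potts [19] bounded the optimum by a linear program with one variable for each ordered pair of jobs. Chudak and Hochbaum [9] kept only those transitivity inequalities that reduce to two variables. They showed that the resulting relaxation has a half-integral optimum, given by a minimum cut. Correa and Schulz [12] identified it with a fractional vertex cover problem, and Ambühl and Mastrolilli [1] proved that its value equals that of Potts' relaxation. The half-integral solution is also the first step of the approximation algorithms of Ambühl et al. [2]. A schedule within a factor of 2 can be had from a smaller network [7], but that method supplies neither the bound nor the half-integral solution.

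These papers study the strength of the relaxation. We ask about its cost. An instance is described by $O(n^2)$ numbers, whereas the network of [9] can have $\Theta(n^3)$ arcs, even after transitive arcs are removed. The almost-linear flow algorithm of Chen et al. [8] therefore takes time $n^{3+o(1)}$, and we know of no bound with a smaller exponent. Is it necessary to look at the whole network?

We show that it is not. Let $\mu<3$ be such that an $n\times n$ matrix can be multiplied by an $n\times n^{3/2}$ matrix in time $n^{\mu+o(1)}$. For polynomially bounded integer data, we solve both relaxations exactly in expected time
$$n^{(15+\mu)/6+o(1)}.$$
Le Gall and Urrutia [15] proved that $\mu=2.8$ is admissible, which gives $O(n^{2.97})$. The bound $\omega\le9/4$ on the exponent of square multiplication, from the preprint [17], gives $O(n^{2.96})$.

The algorithm adds to the objective a reward for keeping each node away from a random sample of its predecessors. Nodes that lean on the same predecessors then move together. One sampled arc into such a group guarantees every arc with the same tail into that group, so these arcs need not be read.

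Several ingredients are borrowed. The descent step and its data structure come from van den Brand et al. [3]. Constraint sampling goes back to Clarkson [11]. Expanders were used to detect changing slacks in [5], and our use of matrix products follows Matoušek [16].

Finally, we reduce acceptance by a nondeterministic finite automaton to the relaxation. Bringmann et al. [6] conjectured that acceptance needs essentially cubic time for dense automata with $n$ states and words of length $n$. Their hypothesis was recently refuted by Jin [13]. We do not use that result, but the reduction shows that the relaxation contains this problem.

## 2. Linear programming relaxations for $1|\mathrm{prec}|\sum w_jC_j$

### 2.1. The relaxations of Potts and of Chudak and Hochbaum

The variable $\delta_{ij}\ge0$ indicates that job $i$ comes before job $j$. Apart from the constant $\sum_jp_jw_j$, both relaxations minimize $\sum_{i\ne j}p_iw_j\delta_{ij}$ subject to
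$$\delta_{ij}+\delta_{ji}=1,\qquad \delta_{ij}=1\ \text{ if } i\prec j.$$
The relaxation LO of Potts also imposes
$$\delta_{ij}+\delta_{jk}+\delta_{ki}\le2\quad\text{for distinct } i,j,k. \tag{1}$$
The relaxation SLO of Chudak and Hochbaum imposes instead
$$\delta_{ki}\le\delta_{kj}\quad\text{if } i\prec j \text{ and } k \text{ is unrelated to both}. \tag{2}$$
Every solution of LO is a solution of SLO.

### 2.2. The closure problem

Let $V$ be the set of ordered pairs of unrelated jobs. Whenever $i\prec j$ and $k$ is unrelated to both, the set $E$ contains the arcs $(k,i)\to(k,j)$ and $(j,k)\to(i,k)$. Thus $|V|\le n^2$ and $|E|\le n^3$.

We call the rows and columns of $V$ *lines*. Each arc lies in one line. The arcs of every line are described by the same $n\times n$ matrix, that of $\prec$, or by its transpose. If necessary, this matrix is first computed by transitive closure.

The cut problem of [9] is the linear program
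$$(\mathsf{CL})\qquad \min\{c\cdot x:\ 0\le x\le1,\ x_v\le x_u\text{ for }(v,u)\in E\},$$
with $c_{ij}=p_iw_j-p_jw_i$. Its integral solutions are the *closed sets*. Every feasible $x$ is the average of its level sets $\{v:x_v>a\}$, $0<a<1$, and these are closed.

The median operation in the next proof is a version of the transformation in [1].

**Lemma 2.1.** *Let $x$ be the smallest optimal closed set, and put $\delta_{ij}=(x_{ij}+1-x_{ji})/2$ for $(i,j)\in V$. Then $\delta$ is optimal for both SLO and LO. Moreover, $\delta_{ij}=1$ if and only if this equation holds in every optimal solution of SLO.*

**Proof.** The map $x\mapsto\delta$ sends solutions of CL to solutions of SLO and fixes the latter. The cost of the image is $c\cdot x/2$ plus a constant. Hence $\delta$ is optimal for SLO, and every optimum $\delta'$ of SLO is optimal for CL. The level sets of $\delta'$ are then optimal, so $\delta'\ge x$. This proves the last assertion.

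Set $\delta_{ii}=1/2$, so that (2) holds for every $k$. For each job $k$, define
$$\delta^k_{ij}=\operatorname{median}(\delta_{ij},\ \delta_{ik}+\delta_{kj}-1,\ \delta_{ik}+\delta_{kj}).$$
This vector lies in $[0,1]$, satisfies $\delta^k_{ij}+\delta^k_{ji}=1$, and is monotone in $j$. If $i\prec j$, then $\delta_{ik}+\delta_{kj}\ge1$, so $\delta^k_{ij}=1$. Thus $\delta^k$ is feasible for SLO.

The difference $\delta_{ij}-\delta^k_{ij}$ is the signed distance of $\delta_{ij}+\delta_{jk}+\delta_{ki}$ from $[1,2]$. It changes sign when $j$ and $k$ are exchanged, and hence
$$\sum_kw_k\sum_{i,j}p_iw_j(\delta_{ij}-\delta^k_{ij})=0.$$
So every $\delta^k$ is optimal. A violated inequality (1) would contain an entry equal to 1, say $\delta_{ij}$. Then $\delta^k_{ij}<1$, contrary to the last assertion. □

Replacing $c_v$ by $(n^2+1)c_v+1$ makes the smallest optimal closed set the only optimum. It therefore suffices to solve CL for an arbitrary polynomially bounded integer vector $c$.

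### 2.3. The buffered program

We assume that $n$ is large, and put
$$q=n^{-(3-\mu)/3},\qquad K=\lceil\sqrt n\rceil,\qquad B=qn^3,\qquad G=B\log^2n.$$
Since $\mu\ge5/2$, we have $q\ge n^{-1/6}$. An even integer $W=n^{1/2+o(1)}$ is fixed in Section 3.1.

A *port* is a node together with one of its two lines, so each arc enters exactly one port. Give every port $K$ *buffers*, numbered $1,\dots,K$. Sample each arc independently with probability $q$, and *attach* each sampled arc to a uniformly random buffer of its port. This is done once, in expected time $Bn^{o(1)}$.

A buffer $b$ at node $u$ has a variable $y_b$ and a *length* $\rho_b=x_u-y_b$, which must be positive. We require
$$y_b\ge-1,\qquad y_b\ge x_v\quad\text{for each arc }(v,u)\text{ attached to }b. \tag{3}$$
For $A\subseteq E$, a point $\xi=(x,y)$ is *$A$-feasible* if it has positive lengths and satisfies (3), the bounds $0\le x\le1$, and the constraints of the arcs in $A$. For $g\in\mathbb R^V$, let
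$$F_g(\xi)=g\cdot x-W\sum_b\ln\rho_b,$$
and let $Z_g(A)$ be the minimum of $F_g$ over the $A$-feasible points.

Number the jobs along a linear extension. Then $\bar x_{ij}=(n+j-i)/(2n)$ and $\bar y_b=\bar x_u-1/(4n)$ define an $E$-feasible point $\bar\xi$ whose slacks and lengths are all at least $1/(4n)$.

Introduce a ground variable equal to 0. The slack $s_e$ of each constraint $e$ is then a constant $d_e$ plus a difference of two variables. A *flow for $g$* consists of numbers $f_e\ge0$ and $f_b>0$ such that, identically in $\xi$,
$$g\cdot x=\sum_ef_e(s_e-d_e)+\sum_bf_b\rho_b. \tag{4}$$
Comparing coefficients gives the usual conservation equations. Put
$$\operatorname{val}(f)=-\sum_ef_ed_e+W\sum_b\bigl(1+\ln(f_b/W)\bigr),\qquad h(r)=r-1-\ln r\ge0.$$
Then
$$F_g(\xi)-\operatorname{val}(f)=\sum_ef_es_e+W\sum_bh(f_b\rho_b/W). \tag{5}$$
By convex duality, $Z_g(A)$ is the largest value of a flow that vanishes on the arc constraints outside $A$.

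Call $(\xi,A)$ a *$\Gamma$-pair for $g$* if $\xi$ is $E$-feasible and $F_g(\xi)\le Z_g(A)+\Gamma$. Let
$$\theta=\bigl(G/(4n^2KW)\bigr)^{1/2}=\sqrt q\,n^{-o(1)}.$$

**Lemma 2.2.** *If $|a|\le\theta$, then a $G$-pair for $g$ is a $3G$-pair for $(1+a)g$. A $G$-pair for $n^4c$ yields an optimal closed set in time $O(n^2\log n)$.*

**Proof.** Let $f$ be an optimal flow for $g$ and $A$. Then $(1+a)f$ is a flow for $(1+a)g$. Maximizing over $r$ gives
$$h((1+a)r)-2h(r)\le-\ln(1-a^2)\le2\theta^2.$$
There are at most $2n^2KW$ units of buffer weight. So the new right side of (5) is at most $2G+4\theta^2n^2KW=3G$.

Now let $g=n^4c$, and let $x^*$ be optimal for CL. Evaluating (4) at $x^*$, with $y_b=x^*_u$, shows that $g\cdot x^*\ge-\sum f_ed_e$. Since $r\le2h(r)+2$, equations (4) and (5) give
$$g\cdot(x-x^*)\le2G+4n^2KW<n^4.$$
The cheapest level set of $x$ thus costs less than $c\cdot x^*+1$, and so it is optimal. It is found by sorting. □

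## 3. A subcubic algorithm for the relaxation

A *phase* turns a $3G$-pair $(\xi,A)$ for $g$, with $|A|=O(B)$, into a $G$-pair of the same kind. We show that a phase takes time $Bn^{o(1)}$.

The entries of $g$ will be polynomially bounded multiples of a fixed inverse polynomial. The estimates below tolerate sufficiently small inverse polynomial errors, so $O(\log n)$ bits per number suffice.

### 3.1. Tools and parameters

We use three deterministic results.

**Flows** [4]. A minimum cost flow in a network with $m$ arcs and polynomially bounded integer data can be found in time $m^{1+o(1)}$.

**Expanders** [10]. The volume of a vertex set is its total degree. A graph is a *$\phi$-expander* if at least $\phi\operatorname{vol}(S)$ edges leave each set $S$ that has at most half of the volume. For some $\phi=n^{-o(1)}$, the edges of a graph of size $n^{O(1)}$ can be partitioned into $\phi$-expanders, with each vertex in $O(\log n)$ of them. This takes time $n^{o(1)}$ per edge. (Apply the vertex decomposition of [10] repeatedly to the edges that it cuts.)

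**Dynamic cuts** [3]. Consider a connected graph with at most $m$ edges and capacities $\kappa_e\in[m^{-O(1)},m^{O(1)}]$. Its vertices carry potentials and a vector $\gamma$ with sum zero. Write $\|\Delta\|=\sum_{e=uv}\kappa_e|\Delta_u-\Delta_v|$. For some $\alpha=m^{o(1)}$, $\alpha\ge1$, and any given $0<\eta\le1$, the min-ratio cut data structure supports these operations:

- Insert or delete an edge, move an amount between two entries of $\gamma$, or read a potential.
- Return $\gamma\cdot\mathbf 1_S$ and a number $U\ge\|\mathbf 1_S\|$, for an implicit vertex set $S$ such that
$$\frac{\gamma\cdot\mathbf 1_S}{U}\le\frac1\alpha\min_{\|\Delta\|>0}\frac{\gamma\cdot\Delta}{\|\Delta\|}.$$
- Take a *step*, which adds $(\eta/U)\mathbf 1_S$ to the potentials and reports a set of edges. This set includes every edge $e$ whose potential difference has changed by at least $\eta/\kappa_e$ since it was inserted or last reported.

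Initialization takes time $m^{1+o(1)}$. Each operation, with its report, takes amortized time $m^{o(1)}/\eta$.

The remaining parameters are
$$k_0=\Bigl\lceil\frac{6\ln n}{\phi}\Bigr\rceil,\quad \varepsilon=\frac1{16k_0},\quad L=\frac{\log^3n}{\varepsilon},\quad \lambda=LK\log^3n,\quad W=2\Bigl\lceil\frac{80\lambda}{\varepsilon\phi}\Bigr\rceil .$$

### 3.2. Clusters

Conservation at $y_b$ says that $f_b$ is the total flow on the constraints (3) of $b$. Call $b$ *split* if more than one of these constraints carries flow.

**Lemma 3.1.** *In time $Bn^{o(1)}$ one can find a flow $f$ for $g$ such that $F_g(\xi)\le\operatorname{val}(f)+4G$ and $W/2\le f_b\le n^{O(1)}$ for all $b$. At most $n^2$ buffers are split, and at most $n^2$ arc constraints carry flow.*

**Proof.** An optimal flow for $A$ has $f_b=W/\rho_b\ge W/2$, where $\rho_b\le2$ is the optimal length. Its entries are polynomially bounded, by (5) at $\bar\xi$.

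On this range, interpolate $W\ln f_b$ linearly between integer breakpoints in ratio $1+\Theta(W^{-1/2})$. The error is $O(1)$ per buffer. We obtain a minimum cost flow problem with $O(B)+n^{11/4+o(1)}=O(B)$ arcs. Its solution has value at least $Z_g(A)-G$.

Keep the numbers $f_b$ fixed, and cancel cycles among the constraints that carry flow, without lowering the value. With dynamic trees [20] this takes time $O(B\log n)$. The support is now a forest, whose number of edges is at most $|V|$ plus the number of buffers. Each buffer accounts for at least one edge, and each split buffer for at least two. Both counts follow. □

For an unsplit buffer $b$, let its *source* $v(b)$ be the tail of the constraint that carries its flow. If this constraint is $y_b\ge-1$, the source is an artificial vertex with $x$-value $-1$. Each line has $K$ such vertices, one per buffer number. Distinct unsplit buffers of a port then have distinct sources.

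The *scale* of $b$ is the power $\sigma$ of $1+\varepsilon$ with $\sigma/(1+\varepsilon)<W/f_b\le\sigma$. Thus $n^{-O(1)}\le\sigma\le3$.

For each line and scale, regard the unsplit buffers as the edges of a bipartite graph between sources and ports. Partition these edges into $\phi$-expanders, called *clusters*. Within a line, each vertex belongs to at most $L$ clusters.

The next lemma says that, at any nearly optimal point, most buffers of a cluster straddle a common value. We write $a_+=\max(a,0)$.

**Lemma 3.2.** *Let $\xi'=(x,y)$ be feasible for the arcs that carry flow. In time $n^{5/2+o(1)}$ one can find a number $z_H\in[-3,3]$ for each cluster $H$ such that*
$$\sum_H\sum_{b\in H}\frac\lambda\sigma\Bigl[\bigl(y_b+\tfrac\sigma4-z_H\bigr)_++\bigl(z_H+\tfrac\sigma4-x_u\bigr)_+\Bigr]\le\frac{F_g(\xi')-\operatorname{val}(f)}8, \tag{6}$$
*where $\sigma$ is the scale of $H$ and $u$ is the node of $b$.*

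**Proof.** Fix $H$. For $b\in H$, put
$$D_b=f_b(y_b-x_{v(b)})+Wh(f_b\rho_b/W),\qquad e_b=y_b-x_{v(b)}+|\rho_b-\sigma|.$$
By (5), the numbers $D_b$ of all clusters sum to at most $F_g(\xi')-\operatorname{val}(f)$.

Since $h(1\pm\varepsilon)\ge\varepsilon^2/4$, convexity gives $|r-1|\le\varepsilon+4h(r)/\varepsilon$. By the definition of the scale, $e_b\le d+4\sigma D_b/(\varepsilon W)$, where $d=2\varepsilon\sigma$. Hence
$$X:=\sum_{b\in H}(e_b-d)_+\le\frac{4\sigma}{\varepsilon W}\sum_{b\in H}D_b. \tag{7}$$

Give a port at $u$ the level $\ell=x_u-\sigma/2$, and a source $v$ the level $\ell=x_v+\sigma/2$. The levels at the ends of $b$ differ by at most $e_b$. Let $z_H$ be a median of the levels, weighted by degree.

For $r\ge0$, let $Q(r)$ be the volume of the vertices with $\ell>z_H+r$. Let $J(r)$ count the edges that join a level at most $z_H+r$ to a level above $z_H+r+d$. Then $\int_0^\infty J\le X$, and expansion gives
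$$\phi\,Q(r+d)\le Q(r)-Q(r+d)+J(r).$$
Iterating $k_0$ times, and using $k_0d=\sigma/8$, we obtain
$$Q(r+\sigma/8)\le(1+\phi)^{-k_0}Q(r)+\sum_{i=0}^{k_0-1}(1+\phi)^{i-k_0}J(r+id).$$
The first term on the right is at most $1/2$, and the left side is an integer. So the left side is at most twice the sum. Integrating over $r$, and arguing in the same way below the median, gives
$$\sum_{\text{vertices of }H}\deg\cdot\bigl(|\ell-z_H|-\sigma/8\bigr)_+\le4X/\phi .$$

If the port of $b$ has level $\ell$, the bracket in (6) is at most $(|\ell-z_H|-\sigma/8)_++(e_b-\sigma/8)_+$. The brackets of $H$ therefore sum to at most $5X/\phi$. By (7) and the choice of $W$, the contribution of $H$ is at most $\frac18\sum_{b\in H}D_b$. □

### 3.3. The arcs that are read

During a phase we keep a growing set of *known* arcs. It starts as the set of arcs whose constraints carry flow. To *open* a port is to make all its entering arcs known, at a cost of $O(n)$.

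Open every port with more than $K/2$ split buffers. There are at most $2n^2/K$ of these. *Assign* each other port to a cluster containing at least $K/(2L)$ of its buffers, and declare those buffers *live*. A cluster with an assigned port has at least $K/(2L)$ sources. Hence each line has at most $4L^2n/K$ such clusters. We discard the other clusters.

Live buffers will *die*, one at a time, as described in Section 3.4. Initially and after each death, we apply two rules in this order.

1. Open every unopened port with fewer than $K/(4L)$ live buffers.
2. Let $H$ be a cluster and $v$ a node of its line. If no arc leaving $v$ is attached to a live buffer of $H$, *release* the pair $(v,H)$, unless this was done before. That is, make known all arcs from $v$ into unopened ports assigned to $H$.

**Lemma 3.3.** *With probability at least $1/2$, the sample has at most $4B$ arcs and the following holds in every phase, however the deaths are chosen. The releases find at most $n^{5/2+o(1)}/q$ arcs, and the rules take total time $Bn^{o(1)}$, plus $O(n)$ per opened port.*

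**Proof.** The size bound fails with probability at most $1/4$, by Markov's inequality.

For each assigned port, consider the buffers that were live just before the death that opened it. If it is never opened, take those that are live at the end. There are at least $K/(4L)$ of them, and they are live whenever a release finds an arc into this port. Hence no such arc is attached to any of them.

A *record* lists, for each assigned port, the number of its cluster, this set of buffers, and its opening time. It also lists the release time of each pair $(v,H)$. Times are positions in the sequence of openings and releases, or $\infty$. A record can be written with
$$\Lambda=(n^2K+n^3/K)\,n^{o(1)}=n^{5/2+o(1)}$$
bits. It determines the set $Y$ of arcs found by releases, without reference to the sample.

For a fixed record, the probability that no arc of $Y$ is attached to a listed buffer is at most $\exp(-q|Y|/(4L))$. A union bound over all records shows that $|Y|\le4L(\Lambda+2)/q$ for every record that can occur, except with probability less than $1/4$.

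It remains to find these arcs. Put $R=\lceil q^2\sqrt n\rceil\le K$. Divide the ports assigned to each cluster into as few *blocks* of size at most $R$ as possible. There are $n^{2+o(1)}/R$ blocks in all.

For each block and each node $v$ of its line, we store the number of arcs from $v$ into the unopened ports of the block. To initialize these numbers, multiply the matrix of $\prec$, or its transpose, by the incidence vectors of the blocks. There are $n^{3/2+o(1)}/q^2$ vectors, so this takes time
$$n^{\mu+o(1)}/q^2=Bn^{o(1)}.$$
Opening a port changes at most $n$ of the numbers.

A release inspects the numbers for the blocks of $H$ and scans only those blocks whose number is positive. All inspections together cost $n^{3+o(1)}/R\le Bn^{o(1)}$. Each scan finds an arc, so all scans cost $O(R|Y|)\le Bn^{o(1)}$. Finally, counters of attached arcs detect the pairs to be released in total time $O(B)$. □

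We assume from now on that the sample has these properties.

### 3.4. The descent

Introduce a variable $z_H$ for each cluster. For each initially live buffer $b$, with node $u$, cluster $H$ and scale $\sigma$, introduce two variables subject to
$$a_b^-\le z_H\le a_b^+,\qquad a_b^+\ge y_b+\sigma/4,\qquad a_b^-\le x_u-\sigma/4. \tag{8}$$
All new variables are confined to $[-10,10]$. While $b$ is live, we charge the *penalty* $(\lambda/\sigma)(a_b^+-a_b^-)$. Its least possible value is the term of $b$ in (6). When $b$ dies, the penalty is dropped and the constraints remain.

Let $\zeta$ collect all variables. The *terms* $s_e$ are the buffer lengths, with weight $W_e=W$, and the slacks of all bounds, of (3), of (8) and of the known arcs, with weight $W_e=1$. Let $m$ be the current number of terms. We minimize
$$\Phi(\zeta)=g\cdot x+\text{penalties}+\sum_eW_e\psi(s_e).$$
Here $\psi(s)=-\ln s$ for $s\ge\tau$, and $\psi$ follows its tangent below $\tau$. Thus $\psi'(s)=-1/\hat s$, where $\hat s=\max(s,\tau)$. The cutoff $\tau$ serves only to keep the numbers polynomially bounded.

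Extend $\bar\xi$ to a point $\bar\zeta$ by setting $z_H=0$ and $a_b^\pm=\pm5$. To *mix* a point is to move it a fraction $\chi$ of the way to $\bar\zeta$. We first choose $\chi$, and then $\tau$, as sufficiently small inverse polynomials. We need four facts.

(a) *The function $\Phi$ has a minimizer $\zeta^*$ whose terms satisfy $s_e^*\ge2\tau$.* Consider first the minimizer with true logarithms. Its optimality condition, applied to $\bar\zeta-\zeta^*$, gives $\sum_eW_es_e(\bar\zeta)/s_e^*\le n^{O(1)}$. So its terms are at least $2\tau$, and by convexity it also minimizes $\Phi$.

(b) *If $\Phi(\zeta)\le n^{O(1)}$, then every term is at least $-\nu$, where $\nu=\tau n^{O(1)}$.* Indeed,
$$\Phi(\zeta)-\Phi(\zeta^*)=\sum_eW_e\bigl[\psi(s_e)-\psi(s_e^*)-\psi'(s_e^*)(s_e-s_e^*)\bigr].$$
Each bracket is nonnegative, and is at least $-s_e/(2\tau)$ when $s_e<0$. We take $\tau$ so small that $\tau$ and $\nu$ are below $\chi/(8n)$, and below $\sigma/100$ for every scale $\sigma$.

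(c) *Let $\xi'$ be feasible for the known arcs, with $F_g(\xi')\le\operatorname{val}(f)+4G$. Extending $\xi'$ by Lemma 3.2 and then mixing gives a point with*
$$\Phi\le F_g(\xi')+G/2+O(m\log n).$$
The penalties before mixing total at most $G/2$. By convexity, mixing adds at most 1 to the sum of $F_g$ and the penalties. Afterwards every term is at least $\chi/(4n)$.

(d) *If all terms are at least $\tau$, then $F_g\le\Phi+O(m)$.* This holds because the penalties are nonnegative and the terms are bounded by a constant. With (a) and (5), it gives $\min\Phi\ge\operatorname{val}(f)-O(m)$.

We run the dynamic cut structure with $\eta=1/(200\alpha)$. It has one vertex per variable, including the ground, and one edge per term. For each term we store $\tilde s_e$, the value of $\hat s_e$ when it was last read. The capacity of its edge is $\kappa_e=\sqrt{W_e}/\tilde s_e$. The vector $\gamma$ is the gradient of $\Phi$ with $\tilde s_e$ in place of $\hat s_e$, completed at the ground so that its sum is zero.

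If the returned ratio $\gamma\cdot\mathbf 1_S/U$ is at most $-1/(8\alpha)$, we take a step. We then read and reinsert the reported edges, and update $\gamma$. Otherwise we stop.

**Lemma 3.4.** *Each step lowers $\Phi$ by at least $\eta/(16\alpha)$, and $\tilde s_e/2\le\hat s_e\le2\tilde s_e$ holds throughout the step. When the descent stops, $\Phi(\zeta)\le\min\Phi+m$.*

**Proof.** Before a step we have $\kappa_e|\hat s_e-\tilde s_e|\le\eta$, and the step has norm at most $\eta$. So $\kappa_e|\hat s_e-\tilde s_e|\le2\eta$ throughout. This gives the bounds on $\hat s_e$, and also $|W_e/\hat s_e-W_e/\tilde s_e|\le4\eta\kappa_e$. Consequently
$$|(\nabla\Phi-\gamma)\cdot\Delta|\le4\eta\|\Delta\|\quad\text{for every }\Delta. \tag{9}$$
A step therefore changes $\Phi$ by at most $\eta\,(4\eta-1/(8\alpha))\le-\eta/(16\alpha)$.

Suppose that $\Phi(\zeta)>\min\Phi+m$, and put $\Delta=\zeta^*-\zeta$. Since $\nabla\Phi(\zeta^*)=0$ and $\Phi$ is convex,
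$$D:=-\nabla\Phi(\zeta)\cdot\Delta=\sum_eW_e\Bigl(\frac1{\hat s_e}-\frac1{s_e^*}\Bigr)(s_e^*-s_e)>m.$$
Let $r_e=|s_e^*-s_e|/\hat s_e$. If $s_e\ge\tau$, the summand is at least $W_er_e^2/(1+r_e)$. Otherwise it is at least $W_er_e/2$, by (a). In both cases it is at least $W_e\min(r_e,r_e^2)/2$.

As $\sqrt{W_e}\,r_e\le1+W_e\min(r_e,r_e^2)$, we get
$$\|\Delta\|\le2\sum_e\sqrt{W_e}\,r_e\le2m+4D\le6D.$$
By (9), $\gamma\cdot\Delta/\|\Delta\|\le-1/6+4\eta\le-1/8$. So the descent does not stop. □

The phase starts at the point obtained from $\xi$ by (c). A live buffer $b$ *dies* when the stored value of $a_b^+-z_H$ or of $z_H-a_b^-$ is at least $\sigma/16$. Initially and after each step, we process the deaths, apply the rules of Section 3.3, and insert a term for each new known arc. When the descent stops, we mix the current point and return its $(x,y)$-part together with the set $A'$ of known arcs.

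**Lemma 3.5.** *The phase takes time $Bn^{o(1)}$ and returns a $G$-pair for $g$. Moreover, $|A'|=O(B)$, with a constant independent of $A$.*

**Proof.** We first show by induction that every unknown arc has slack at least $n^{-O(1)}$, with an exponent independent of $\tau$, and that $\Phi$ stays polynomially bounded. Both hold initially, because $\xi$ is $E$-feasible and has been mixed.

A step lowers $\Phi$, so (b) applies after it. Let $(v,u)$ be an arc that was unknown before the step. Its port was unopened, and so had a live buffer $b'$ in its cluster $H$. The pair $(v,H)$ was unreleased, so some arc leaving $v$ is attached to a buffer $b$ of $H$ that was live. By the death rule and Lemma 3.4, after the step we have
$$a_b^+\le z_H+\sigma/8,\qquad a_{b'}^-\ge z_H-\sigma/8.$$
Constraints (3) and (8) hold up to $\nu$, and hence
$$x_v\le z_H-\sigma/8+2\nu,\qquad x_u\ge z_H+\sigma/8-\nu .$$
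The arc thus has slack at least $\sigma/8$. If it now becomes known, its term raises $\Phi$ by $O(\log n)$. A death lowers $\Phi$ by at least $(\lambda/\sigma)(\sigma/16-\nu)\ge\lambda/20$. This completes the induction.

Suppose that, at some moment, rule 1 has opened $k$ ports. By Lemmas 3.1 and 3.3, $m=O(B+kn)$. Each of these ports has lost at least $K/(4L)$ buffers, and these deaths have lowered $\Phi$ by at least
$$\frac{K\lambda}{80L}\ge\frac{n\log^3n}{80}.$$
By (c) and (d), the total decrease from all deaths and steps is at most $5G+O(m\log n)$. Therefore
$$kn\log^3n\le400G+O\bigl((B+kn)\log n\bigr).$$
It follows that $kn\le B$, so that $m=O(B)$ and the total decrease is $O(G)$. By Lemma 3.4 there are $Bn^{o(1)}$ steps. Together with Lemmas 3.1–3.3, this gives the time bound.

Finally, let $\xi^\circ$ attain $Z_g(A')$. Since $\xi$ is $E$-feasible, $F_g(\xi^\circ)\le F_g(\xi)\le\operatorname{val}(f)+4G$. So (c) applies to $\xi^\circ$, and at termination Lemma 3.4 gives
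$$\Phi(\zeta)\le Z_g(A')+G/2+O(B\log n).$$
Mixing raises $\Phi$ by at most 1. It makes every term at least $\tau$ and keeps the unknown arcs satisfied. The returned point is thus $E$-feasible, and by (d) its value is at most $Z_g(A')+G$. □

The lemmas combine to give our main theorem.

**Theorem 3.6.** *Let the processing times be nonnegative integers and the weights positive integers, all bounded by a fixed polynomial in $n$. For any partial order, a half-integral vector that is optimal for both SLO and LO can be found in expected time $n^{(15+\mu)/6+o(1)}$, and hence in expected time $O(n^{2.97})$. The output is always correct.*

**Proof.** We need a first pair. Take $x=\bar x$, and let each $y_b$ be as small as (3) allows. Put $f_b=\lceil W/\rho_b\rceil$, and send this amount on one tight constraint of $b$. This is a flow for a polynomially bounded integer vector $\bar c\in\mathbb Z^V$. Each buffer contributes at most 1 to (5). So we have a $G$-pair for $\bar c$, with $A=\emptyset$.

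Choose an inverse polynomial $t_0$ such that $|t_0\bar c\cdot x|\le1$ and $|t_0c\cdot x|\le1$ on the unit cube. Follow the costs $t\bar c$ from $t=1$ down to $t_0$. Then switch to $t_0c$, and follow $tc$ up to $t=n^4$. Consecutive values of $t$ lie on a fine grid and have a ratio between $1-\theta$ and $1+\theta$. We run one phase after each change.

By Lemma 2.2, every phase receives a $3G$-pair. This also holds at the switch, which changes the objective by at most 2 at every point. There are $O(\theta^{-1}\log n)$ phases, so the total time is
$$Bn^{o(1)}/\theta=\sqrt q\,n^{3+o(1)}=n^{(15+\mu)/6+o(1)}.$$
Lemmas 2.2 and 2.1 turn the last pair into the required vector.

If the size of the sample, or the number of arcs found by releases in some phase, exceeds its bound in Lemma 3.3, we restart with a new sample. A run that respects these bounds is correct, and the expected number of runs is at most 2. □

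The proof uses only that $c$ is integral and polynomially bounded, and that the lines share their adjacency matrices. It therefore finds, in the same expected time, a minimum cost closed set for such costs in any induced subgraph of the Cartesian product of two acyclic digraphs on $n$ vertices.

## 4. A reduction from colored walks

In the *colored walk* problem we are given a digraph with colored nodes and a sequence of colors $c_0,\dots,c_\ell$. The question is whether some walk has exactly this color sequence. The problem is equivalent to acceptance by a nondeterministic automaton [6]. Triangle detection on $n$ vertices reduces to it with $O(n)$ nodes and $\ell=O(n)$ [6,18].

By doubling the nodes and colors according to parity, we may assume that adjacent nodes have different colors and that $c_t\ne c_{t+1}$. By adding a start node, we may assume that exactly one node $s$ has color $c_0$.

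**Theorem 4.1.** *A colored walk instance with $O(n)$ nodes and $\ell=O(n)$ can be transformed in time $O(n^2)$ into a scheduling instance with $O(n)$ jobs and integer data of size $O(n)$, with the following property. The walk exists if and only if the vector equal to $1/2$ on all unrelated pairs is optimal for SLO.*

**Proof.** We allow zero weights. Replacing $w$ by $w+p$ afterwards changes the objective only by a constant.

The *light* jobs form four sets. The sets $A_1=\{u:u\text{ a node}\}$ and $A_2=\{t',t^*:0\le t\le\ell\}$ have $(p,w)=(1,0)$. The sets $B_1=\{u',u^*:u\text{ a node}\}$ and $B_2=\{0,\dots,\ell-1\}$ have $(p,w)=(0,1)$. Let $M$ be three times the number of light jobs. Add jobs $a_1,a_2,a_3$ with data $(M,0)$ and jobs $b_1,b_2,b_3$ with data $(0,M)$.

Put $X=A_1\times B_2$. Let $Y\subseteq A_2\times B_1$ consist of the pairs $(t',u')$ where $t\ge1$ and $u$ has color $c_t$, and the pairs $(t^*,u^*)$ where $t<\ell$ and $u$ has another color. The relations are:

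- $u\prec u'$ and $u\prec u^*$ for each node $u$, and $u\prec v'$ for each arc $uv$;
- $t',\,(t+1)',\,t^*\prec t$ for each $t\in B_2$;
- $a\prec b$ for each $(a,b)\in(A_2\times B_1)\setminus Y$;
- $a_i\prec b_j$ for $i\ne j$, and $A_2\prec b_i$ and $a_i\prec B_1$ for each $i$;
- $A_1\prec b_1$ and $a_2\prec B_2$.

By [12], the variable part of the optimum of SLO is the minimum weight of a fractional vertex cover. Here the vertices of positive weight are the unrelated pairs $(a,b)$ with $p_aw_b>0$, and their weight is $p_aw_b$. Two such pairs $(a,b)$ and $(\tilde a,\tilde b)$ are adjacent when $a\prec\tilde b$ and $\tilde a\prec b$.

The vertices $z_i=(a_i,b_i)$ form a triangle, and each has weight $M^2$. All other vertices together weigh at most $M^2/36+2M^2/3<M^2$. Vertices of $X$ have neighbors only in $Y$. Every vertex outside $X$ is adjacent to $z_1$ or $z_2$.

Let $T$ be the total weight, and let $r$ be the size of a maximum matching between $X$ and $Y$. We claim that the optimal cover has weight $(T-|X|+r)/2$.

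For the upper bound, give $X$ the value 0 and all other vertices the value $1/2$. Then add $1/2$ on a minimum vertex cover of the graph between $X$ and $Y$.

For the lower bound, we extend a maximum matching between $X$ and $Y$ to a fractional one. Each unmatched vertex outside $X$ and the triangle sends its whole weight to $z_1$ or $z_2$. The three remaining weights on the triangle satisfy the triangle inequality, so its edges can saturate them. Only $|X|-r$ units stay unmatched, which proves the claim.

The all-half vector costs $T/2$. It is therefore optimal exactly when $X$ can be matched into $Y$. Match each $(u,t)\ne(s,0)$ to whichever of $(t',u')$ and $(t^*,u^*)$ lies in $Y$. The unmatched vertices of $Y$ are then those of the form $(\ell',u')$. If $u$ has color $c_t$, the other neighbors of $(u,t)$ are the pairs $((t+1)',v')$ where $uv$ is an arc and $v$ has color $c_{t+1}$. So the augmenting paths from $(s,0)$ correspond exactly to the required walks. □

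Thus an $O(n^{3-\epsilon})$ algorithm for SLO that avoids fast matrix multiplication would give such an algorithm for triangle detection. We leave open whether SLO can be solved in time $n^{\omega+o(1)}$, and whether a subcubic bound can be attained deterministically.
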